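# The Unforced Hodgkin–Huxley Model with Its Classical Parameters Is Globally Stable and Contractive

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the four-dimensional Hodgkin–Huxley equations, with the 1952 parameters and no applied current, have a globally asymptotically stable rest state. In particular, they have no periodic or chaotic invariant set. The proof requires no separation of time scales and no numerical integration. It reduces the problem to finitely many evaluations of elementary functions. As a consequence, the model is contractive on its physiological state space. It remains so under sufficiently sparse synaptic spike trains and under sufficiently small perturbations.

## I. Introduction

An excitable membrane may answer a stimulus with a large spike, but once it is left alone it returns to rest. The equations of Hodgkin and Huxley [1] are the reference model of this behavior. Their return to rest is familiar from simulations. To our knowledge, it has not been proved for arbitrary initial states. The objective of this paper is to prove it.

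The question is central to the theory of spike-time reliability, that is, the reproducibility of a response over repeated presentations of a stimulus [2]. Contraction [3] accounts for reliability by the exponential loss of memory of the initial state. Bin, Cecconi and Marconi [4] developed this account for FitzHugh–Nagumo neurons. Cecconi, Bin, Marconi and Sepulchre [5] showed that conductance-based neurons are contractive without input and under sparse spike trains. Their theorems rest on a hypothesis, Assumption 1 of [5], stating that the rest state is locally exponentially stable and attracts the whole physiological state space. The hypothesis is also necessary for contraction of the unforced model, and it is justified in [5] on empirical grounds.

The available rigorous results stop short of this hypothesis. Boundedness and semi-passivity are known for models of Hodgkin–Huxley type [6], [7]. The gates contract when the voltage is prescribed [8]. Hopf bifurcations have been established under applied current [9], and dissipativity and synchronization for a simplified model [10]. None of these properties excludes sustained firing. Indeed, under a suitable constant current, computations show a unique stable equilibrium coexisting with periodic firing [11] and with a chaotic invariant set [12]. A proof must therefore use the actual rate functions and conductances.

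Our argument never follows a trajectory through a spike. We take an arbitrary compact invariant set and examine the points at which certain functions attain their extrema on it. The potassium current turns out to have a positive lower bound, which limits the rebound after a hyperpolarization. Two inequalities between the rate functions then show that persistent sodium activation forces both recovery gates to oppose it. It follows that the point of least sodium activation lies in an explicit subthreshold region. That region is forward invariant and carries a Lyapunov function.

Some ingredients have classical origins. Evaluating a vector field at extrema is the fluctuation method [13]. The fast subsystem formed by voltage and sodium activation, and the near constancy of the sum of the two recovery gates, go back to FitzHugh [14], [15]. The Lyapunov function contains integral terms of Lur'e type [16]. The passage from global stability to contraction under sparse inputs is due to [5]. Our contribution is the global stability theorem and the estimates that prove it.

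## II. Modeling the Hodgkin–Huxley Neuron

We measure time in ms and voltage in mV from nominal rest, with depolarization positive. The equations of [1] at 6.3 °C are

$$
\begin{aligned}
\dot v&=120\,m^3h\,(115-v)-36\,n^4(v+12)-0.3\,(v-E_L),\\
\dot x&=f_x(v,x):=\alpha_x(v)(1-x)-\beta_x(v)\,x,\qquad x\in\{m,h,n\}.
\end{aligned}\tag{1}
$$

With $\psi(x)=x/(e^x-1)$ and $\psi(0)=1$, the rates are

$$
\begin{aligned}
\alpha_m&=\psi\big(\tfrac{25-v}{10}\big), &\beta_m&=4e^{-v/18},\\
\alpha_h&=0.07e^{-v/20}, &\beta_h&=\big(1+e^{(30-v)/10}\big)^{-1},\\
\alpha_n&=0.1\,\psi\big(\tfrac{10-v}{10}\big), &\beta_n&=0.125e^{-v/80}.
\end{aligned}
$$

Throughout the paper,

$$10.59\le E_L\le 10.62.\tag{2}$$

This interval contains the original value $10.613$, its common rounding $10.6$, and the value $10.5989\ldots$ that places rest exactly at zero.

We write $z=(v,m,h,n)$ and abbreviate (1) as $\dot z=f(z)$. We also set

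$$k_x=\alpha_x+\beta_x,\qquad x_\infty=\alpha_x/k_x,\qquad i_K=36n^4(v+12).$$

The state space $\mathbb R\times[0,1]^3$ is forward invariant. Since $\dot v>6$ for $v\le-12$ and $\dot v<-31$ for $v\ge115$, every solution enters and remains in the physiological box

$$\mathcal B=[-12,115]\times[0,1]^3 .$$

The steady-state current $36n_\infty^4(v+12)-120m_\infty^3h_\infty(115-v)+0.3v$ is below $3.17$ at $v=-0.01$ and above $3.19$ at $v=0.01$. Since $0.3E_L\in[3.177,3.186]$, there is an equilibrium $z^*$ with

$$|v^*|<0.01,\quad m^*\in[0.0528,0.053],\quad h^*\in[0.5957,0.5965],\quad n^*\in[0.3175,0.3179].\tag{3}$$

For forced responses we use the synapse of [5]. The term $-\bar g_s s\,(v-E_s)$ is added to $\dot v$. Given a locally finite set of input times, the synaptic state obeys

$$\dot s=-a_s s\ \text{ between input times},\qquad s^+=1-(1-s^-)e^{-b_s}\ \text{ at input times}.\tag{4}$$

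Here $a_s,\bar g_s>0$, $b_s\in(0,1]$ and $E_s\in[-12,115]$ are arbitrary. The set $\mathcal Z=[0,1]\times\mathcal B$ is forward invariant for every input train.

**Definition 1.** A system is *incrementally exponentially stable* (IES), or *contractive*, on a forward invariant set if there are $k\ge1$ and $\lambda>0$ such that any two solutions in that set with the same input satisfy $\|z_1(t)-z_2(t)\|\le ke^{-\lambda t}\|z_1(0)-z_2(0)\|$ for all $t\ge0$.

## III. Stability and Contraction Properties

We first state the main result and the five lemmas behind it, and then derive contraction.

**Theorem 1 (Global stability of rest).** *Under (2), the equilibrium $z^*$ of (1) is locally exponentially stable, and every solution starting in $\mathbb R\times[0,1]^3$ converges to it. The only nonempty compact invariant subset of $\mathbb R\times[0,1]^3$ is $\{z^*\}$.*

*Proof.* See Appendix.

In the lemmas, $K$ is any nonempty compact invariant subset of the state space. Invariant means that $K$ is a union of orbits defined for all real times. We repeatedly use the following observation.

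> **(E)** At a point where a smooth function attains its minimum over $K$, its first time derivative along (1) is zero and its second is nonnegative. The symmetric statement holds at a maximum.

Applied to the coordinates, (E) shows that $K$ lies in the interior of $\mathcal B$. The first lemma applies it to the potassium current and the recovery gates.

**Lemma 1 (A floor for the potassium current).** *The set*

$$\mathcal P=\{z\in\mathcal B:\ i_K\ge3.17,\ \ n\ge0.3,\ \ h+0.95n\le0.98\}$$

*is forward invariant and contains $K$.*

*Proof.* See Appendix.

The next lemma compares the three gates. It uses only their kinetics and the fact that they see the same voltage. For $r>0$, define

$$\rho(r)=\min\{2.53\,r^{5/8},\ 1.8\,r^{1/2},\ 1.81\},\qquad \kappa(r)=\min\{6.25\,r,\ 25\}.$$

**Lemma 2 (Persistent activation forces recovery).** *Let $\underline m=\min_K m$ and $r=\underline m/(1-\underline m)$. Everywhere on $K$,*

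$$n\ge\bar n:=\frac{\rho(r)}{1+\rho(r)},\qquad h\le\bar h:=\frac1{1+\kappa(r)}.$$

*Proof.* See Appendix.

We now define the subthreshold region. Let $V$ and $M$ be the piecewise affine functions on $[0.3,1]$ that satisfy $V(n_j)=v_j$ and $M(n_j)=m_j$ at the nodes of Table I and are constant for $n\ge n_7$. Set

$$\mathcal Q=\{z\in\mathcal P:\ v\le V(n),\ \ m\le M(n)\}.$$

**Table I.** Nodes of $\mathcal Q$. The last three rows are bounds used in the proof of Lemma 4.

| $j$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
| $v_j$ | 0.4 | 0.8 | 1.2 | 1.6 | 2.0 | 2.4 | 2.8 | 3.0 |
| $m_j$ | .0555 | .0572 | .0597 | .0626 | .0657 | .0691 | .0729 | .0750 |
| $n_j$ | .3000 | .3015 | .3037 | .3066 | .3103 | .3151 | .3219 | .3280 |
| $F_j$ | 1.085 | .918 | .793 | .679 | .549 | .391 | .143 | −.174 |
| $10^3g_j$ | 0 | 3.9 | 4.9 | 4.8 | 4.3 | 3.3 | 1.2 | −0.3 |
| $10^3\ell_j$ | 4.35 | 5.20 | 5.91 | 6.48 | 6.91 | 7.12 | 6.96 | 6.37 |

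**Lemma 3 (Entry).** *Every point at which $m$ attains its minimum over $K$ belongs to $\mathcal Q$.*

**Lemma 4 (Trapping).** *The set $\mathcal Q$ is forward invariant.*

**Lemma 5 (Subthreshold convergence).** *The equilibrium $z^*$ is locally exponentially stable. If $K\subset\mathcal Q$, then $K=\{z^*\}$.*

*Proofs.* See Appendix.

These lemmas show why sustained firing is impossible. A firing orbit would have a moment of least sodium activation. From that moment on, its voltage could never exceed 3 mV.

Theorem 1 supplies the hypothesis of [5], and we obtain contraction with no assumption on the dynamics. Let $N(t_2,t_1)$ count the input times in $(t_1,t_2]$.

**Theorem 2 (Contraction under sparse inputs).** *Consider (1)–(2) with the synapse (4). Without input events, the system is IES on $\mathcal Z$. Moreover, there is $\tau^*<\infty$, depending on the parameters, such that it is IES on $\mathcal Z$ for every train satisfying*

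$$N(t_2,t_1)\le N_0+\frac{t_2-t_1}{\tau_a}\qquad\text{for all }t_2\ge t_1\ge0,\tag{5}$$

*with some $N_0\ge0$ and $\tau_a>\tau^*$.*

*Proof.* See Appendix.

Contraction also survives small persistent perturbations. Fix a box $\mathcal B'=[v_-,v_+]\times[0,1]^3$ containing $\mathcal B$, and equip $(\mathbb R^4)^J$ with the norm $\max_i\|z_i\|$.

**Theorem 3 (Robustness).** *Under (2), there is $\varepsilon>0$ with the following property for every $J\ge1$. Suppose that*

$$\dot z_i=f(z_i)+d_i(t,z_1,\dots,z_J),\qquad i=1,\dots,J,$$

*leaves $(\mathcal B')^J$ forward invariant. Suppose also that $d$ is piecewise continuous in $t$ and $C^1$ in $z$, with $\|d\|\le\varepsilon$ and $\|\partial_zd\|\le\varepsilon$ on that set. Then the system is IES there, with constants independent of $J$.*

*Proof.* See Appendix.

For $J=1$, this covers small applied currents of arbitrary shape and all conductances and reversal potentials close enough to the classical ones. For $J>1$, it covers weakly coupled networks of any size.

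## IV. Event Reliability

Under the hypotheses of Theorem 2, there are $C,\lambda'>0$ such that any two trials with the same input satisfy $|v_1(t)-v_2(t)|\le Ce^{-\lambda't}$. This estimate transfers to the times of transversal threshold crossings.

**Corollary 1 (Spike times).** *In this setting, suppose that $v_1(t_e)=v_{\rm th}$ and that $\dot v_1\ge\gamma>0$ almost everywhere on $[t_e-\delta,t_e+\delta]\subset[0,\infty)$. If $\eta:=Ce^{-\lambda'(t_e-\delta)}/\gamma<\delta$, then $v_2$ crosses $v_{\rm th}$ in this window, and all its crossings there lie within $\eta$ of $t_e$.*

*Proof.* See Appendix.

Reliable event generation also requires that a response does not produce further spikes of its own. The sets $\mathcal P$ and $\mathcal Q$ give an explicit test for this, independent of the duration and shape of the stimulus.

**Corollary 2 (No rebound after excitation).** *Let a solution start at $z^*$, and add to $\dot v$ a piecewise continuous current $i(t)\ge0$ that keeps $v\le115$ and vanishes for $t\ge t_0$. If $v(t_1)\le0.4$ and $m(t_1)\le0.0555$ at some $t_1\ge t_0$, then $v(t)\le3$ for all $t\ge t_1$.*

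*Proof.* See Appendix.

The sign condition matters, since the model can fire on release from an imposed hyperpolarization [1].

## V. Discussion

### A. Local vs global stability

A constant applied current $I$ has the same effect as adding $I/0.3$ to $E_L$. Numerically, stable rest and stable firing coexist for $I$ between about 6.3 and 9.8 µA/cm² [11]. The conductance-based structure, even with a unique and locally stable equilibrium, therefore cannot be expected to imply Theorem 1.

Our results cover the classical parameters and, through Theorem 3, a neighborhood of them. They do not cover the whole range of currents up to the onset of bistability. The constants $\tau^*$ and $\varepsilon$ are shown to exist but are not computed.

### B. Inequalities vs model reduction

Planar reductions replace $m$ by $m_\infty(v)$ and $h$ by an affine function of $n$. Conclusions drawn from them need not hold for the full model. Our proof uses one-sided versions of these two substitutions, namely $m\le M(n)$ alongside $v\le V(n)$, and $h\le0.98-0.95n$. These hold exactly on the relevant sets. The method of Lemma 2 is not tied to the squid axon, since it converts any pointwise inequality of the same form between rate functions into a constraint on invariant sets.

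## VI. Conclusions

With its classical parameters and no input, the Hodgkin–Huxley model returns to rest from every initial voltage and every state of its gates. Its contraction, and the reliability of its transversal spike times under sufficiently sparse input, follow from the equations alone. It remains open to extend the theorem to all currents below the onset of repetitive firing, and to obtain a dwell time of physiological size.

## Appendix

Every numerical check below is an evaluation of an explicit elementary function at a stated point and can be repeated on a calculator. The sign $\approx$ denotes rounding to the digits shown. We use three elementary facts.

**(F1)** The function $\psi$ is positive, decreasing, convex and log-concave, with $\psi'(0)=-1/2$. Hence $\alpha_m,\alpha_n$ are increasing and convex, with $\alpha_m'\le0.05$ for $v\le25$ and $\alpha_n'\le0.005$ for $v\le10$. The rates $\beta_m,\beta_n,\alpha_h$ are decreasing and convex. The rate $\beta_h$ is increasing, convex for $v\le30$ and concave for $v\ge30$, with $\beta_h''<9.7\cdot10^{-4}$.

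**(F2)** The function $\xi=\ln(\alpha_m/\beta_m)$ is increasing and concave. For $v<25$, it satisfies $\xi'\ge\frac1{18}+\frac1{20}$ and $\xi''\ge-(25-v)^{-2}$. Since

$$m_\infty''=m_\infty(1-m_\infty)\big[(1-2m_\infty)\xi'^2+\xi''\big]$$

and $m_\infty(3)<0.075$, the function $m_\infty$ is convex for $v\le3$.

**(F3)** If $g''\ge-c$ on an interval of length $L$, where $c\ge0$, then $g$ exceeds its larger endpoint value by at most $cL^2/8$. The symmetric lower bound holds if $g''\le c$.

### Proof of Lemma 1

We prove three implications on $\mathcal B$:

1. If $0<i_K\le3.17$, then $\frac{d}{dt}i_K>0$.
2. If $i_K\ge3.17$ and $n\le0.3$, then $\dot n>0$.
3. If $i_K\ge3.17$, $n\ge0.3$ and $h+0.95n\ge0.98$, then $\dot h+0.95\dot n<0$.

They give forward invariance of $\mathcal P$, because every active constraint has a strictly inward derivative. Applying (E) successively to $i_K$, $n$ and $h+0.95n$ then gives $K\subset\mathcal P$.

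*Implication 1.* Put $u=v+12>0$. The sodium term of $\dot v$ is nonnegative and $0.3(E_L+12)\ge6.777$. Thus $\dot v\ge3.607-0.3u$. Also $1/n\ge\omega(u):=(36u/3.17)^{1/4}$. We have

$$u\,\frac{d}{dt}\ln i_K=\dot v+4u\alpha_n\Big(\frac1n-1\Big)-4u\beta_n .$$

For $u\le1$ this is positive, since $\beta_n<0.146$. For $1\le u\le127$ it is at least

$$\Lambda(u)=3.607+4\alpha_n(u-12)\,u\,(\omega(u)-1)-u\,\big(0.3+4\beta_n(u-12)\big).$$

Both $\alpha_n$ and $u(\omega-1)$ are positive, increasing and convex, so their product is convex. The function $ue^{-u/80}$ is concave for $u<160$. Hence $\Lambda$ is convex. We compute

$$\Lambda(8)\approx0.063,\qquad\Lambda(8.5)\approx0.046,\qquad\Lambda(9)\approx0.056 .$$

By convexity, the minimum lies in $[8,9]$ and is at least $2\Lambda(8.5)-\Lambda(8)>0.02$.

*Implication 2.* The hypotheses give $v+12\ge3.17/(36\cdot0.3^4)>10.87$. Therefore

$$\dot n\ge0.7\alpha_n(-1.13)-0.3\beta_n(-1.13)>0.03812-0.03804>0 .$$

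*Implication 3.* Since $f_h$ decreases in $h$, we have $\dot h+0.95\dot n\le H(v,n)$, where

$$H(v,n)=(0.02+0.95n)\alpha_h+0.95(1-n)\alpha_n-(0.98-0.95n)\beta_h-0.95n\beta_n .$$

This function is affine in $n$. Moreover $H(v,1)<0$, because $\alpha_h/\beta_n\le0.56e^{0.45}<0.88$.

On each voltage interval below, the hypotheses imply $n\ge\nu$ for the listed $\nu$. It therefore suffices to prove $H(v,\nu)<0$ there. By (F1), $\partial_v^2H(v,\nu)\ge-c$, with $c=7\cdot10^{-4}$ for $v\le30$ and $c=4\cdot10^{-6}$ for $v\ge30$.

| Interval | $\nu$ | Both endpoint values of $H(\cdot,\nu)$ are below | $cL^2/8$ is at most |
|---|---|---|---|
| $[-12,-11]$ | .54 | −.0014 | .0001 |
| $[-11,-10]$ | .45 | −.0007 | .0001 |
| $[-10,-9]$ | .41 | −.0009 | .0001 |
| $[-9,-7]$ | .36 | −.0004 | .00035 |
| $[-7,-5]$ | .33 | −.0015 | .00035 |
| $[-5,-1]$ | .30 | −.0022 | .0014 |
| $[-1,5]$ | .30 | −.0070 | .0032 |
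| $[5,15]$ | .30 | −.018 | .0088 |
| $[15,30]$ | .30 | −.061 | .020 |
| $[30,115]$ | .30 | −.0049 | .0037 |

Fact (F3) gives $H(v,\nu)<0$ in every row. ∎

### Proof of Lemma 2

We first establish two inequalities for all $r>0$ and $v\in[-12,115]$:

$$\alpha_n-0.1\alpha_m+0.1\,r\beta_m\ge\rho(r)\,\beta_n,\tag{6}$$

$$\beta_h-0.11\alpha_m+0.11\,r\beta_m\ge\kappa(r)\,\alpha_h.\tag{7}$$

*Proof of (6).* Set $U=(\alpha_n-0.1\alpha_m)/\beta_n$ and $Y=0.1\beta_m/\beta_n=3.2e^{-31v/720}$. We must show that $U+rY\ge\rho(r)$.

The numerator of $U$ is $0.1[\psi(x)-\psi(x+1.5)]$ with $x=(10-v)/10$. By (F1), $U$ is positive and increasing in $v$.

The function $U$ is also log-concave. With $\sigma(t)=1/(1+e^{-t})$, substitution of $e^t$ as the variable gives $\psi(x)=\int_{\mathbb R}\sigma(t)\sigma(-t-x)\,dt$. Hence

$$\psi(x)-\psi(x+1.5)=(1-e^{-1.5})\int_{\mathbb R}\sigma(t)\,\sigma(-t-x)\,\sigma(t+x+1.5)\,dt .$$

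The integrand is jointly log-concave in $(t,x)$. Prékopa's theorem [17] states that integrating out a variable preserves log-concavity. Division by the exponential $\beta_n$ also preserves it.

Consequently, any product of positive powers of $U$ and $Y$ attains its minimum over an interval at an endpoint. We combine this with the weighted arithmetic–geometric mean inequality.

- On $[-12,-5]$, we have $U+rY\ge(8U/3)^{3/8}(8Y/5)^{5/8}\,r^{5/8}$. The coefficient is $\approx2.532$ and $\approx2.534$ at the endpoints.
- On $[-5,45]$, we have $U+rY\ge2\sqrt{UY}\,r^{1/2}$. The coefficient is $\approx1.807$ and $\approx1.832$ at the endpoints.
- On $[45,115]$, we have $U\ge U(45)\approx1.820$.

This proves (6).

*Proof of (7).* Define

$$P_0=\beta_h-0.11\alpha_m,\qquad P_4=P_0+0.44\beta_m-25\alpha_h .$$

Inequality (7) is affine in $r\in[0,4]$, and its right side is constant for $r\ge4$. It therefore suffices to show that $P_0\ge0$ and $P_4\ge0$.

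On $[-12,30]$ we have $P_0''\le10^{-3}$. At $v=-12,-7,0,10,30$, the values of $P_0$ exceed $0.0044$, $0.0091$, $0.022$, $0.071$, $0.36$, respectively. By (F3), $P_0>0$ on $[-12,30]$. On $[30,115]$ it is concave, and $P_0(115)>0.009$.

For $v\le0$ we have $P_4\ge P_0$. For $v\ge0$,

$$P_4''\le\beta_h''+\frac{1.76}{324}e^{-v/18}-\frac{1.75}{400}e^{-v/20}.$$

The right side is below $0.0021$, and it is negative for $v\ge40$. At $v=0,5,10,15,20,40$, the values of $P_4$ exceed $0.032$, $0.011$, $0.020$, $0.056$, $0.119$, $0.47$. By (F3), $P_4>0$ on $[0,40]$. Concavity and $P_4(115)>0.007$ cover the remaining interval.

*The comparison.* On $[-12,115]$ we have $k_n,k_h<1.2<k_m$. For $k_n$ and $k_h$, add the maxima of the two rates. For $k_m$, use $\beta_m(20)>1.3$, $\alpha_m(20)+\beta_m(30)>1.5$ and $\alpha_m(30)>1.27$.

Put $c=0.1(1-\bar n)/(1-\underline m)$. Multiplying (6) by $1-\bar n$ gives $f_n(v,\bar n)\ge cf_m(v,\underline m)$. On $K$, the function $w=(n-\bar n)-c(m-\underline m)$ therefore satisfies

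$$\dot w\ge-k_n(n-\bar n)+ck_m(m-\underline m)\ge-k_nw .$$

By (E), its minimum over $K$ is nonnegative. Hence $n\ge\bar n$.

Similarly, put $c'=0.11\bar h/(1-\underline m)$. Multiplying (7) by $\bar h$ gives $-f_h(v,\bar h)\ge c'f_m(v,\underline m)$. The function $w=(\bar h-h)-c'(m-\underline m)$ then satisfies $\dot w\ge-k_hw$ on $K$. Hence $h\le\bar h$. ∎

### Proof of Lemma 3

Let $a$ be the voltage at a point where $m$ is minimal. By (E), $\dot m=0$ there, so $m=m_\infty(a)$ and $r=e^{\xi(a)}$. Also $0\le\ddot m=\partial_vf_m\cdot\dot v$, so $\dot v\ge0$. Lemma 2 now gives

$$0\le120\,m^3\bar h\,(115-a)-36\,\bar n^4(a+12)+0.3\,(10.62-a).\tag{8}$$

The quantities $m,\bar h,\bar n$ in (8) are explicit functions of $a$. We show that (8) fails for $a\ge3$.

*The range $25\le a\le115$.* Here $r>1$, so $36\bar n^4\ge36(9/14)^4>6.14$. The leak term is negative.

The function $r^3/[(1+r)^3(1+6.25r)]$ increases up to $r=1+\sqrt{1.48}$ and then decreases. Its maximum is below $0.0221$. For $r\ge4$ we have $m^3\bar h=m^3/26$. Using $e^{\xi(27)}<1.237$, $m_\infty(40)<0.817$ and $m_\infty(45)<0.876$, we obtain the following bounds for the first two terms of (8).

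| Range of $a$ | $m^3\bar h$ at most | Sodium term below | Potassium term above |
|---|---|---|---|
| $[25,27]$ | .0194 | 210 | 227 |
| $[27,40]$ | .0221 | 234 | 239 |
| $[40,45]$ | .026 | 235 | 319 |
| $[45,115]$ | 1/26 | 324 | 349 |

Each row contradicts (8).

*The range $3\le a\le25$.* Here $0.08<r<1.003$, so $\rho=1.8\sqrt r$ and $\kappa=6.25r$. Since $36\bar n^4>0.47$, inequality (8) implies

$$S(a):=\frac{10}{3}\,\frac{m^3\bar h}{\bar n^4}\,(115-a)\ \ge\ T(a):=\min\{a+12,\ 1.64a+5.2\}.$$

Regard $\Phi=\ln(m^3\bar h/\bar n^4)$ as a function of $\ln r$. Then

$$\Phi'=\bar h+2\bar n-3m,\qquad \Phi''=\bar n(1-\bar n)-\bar h(1-\bar h)-3m(1-m).$$

In this range $3m(1-m)>0.2$ and $\bar h(1-\bar h)>0.1$, so $\Phi$ is concave. The functions $\xi(a)$ and $\ln(115-a)$ are concave as well. Thus, for any $t\in[3,25]$ with $\Phi'(\xi(t))\ge0$,

$$S(a)\le S(t)\,e^{\mu_t(a-t)},\qquad \mu_t=\Phi'(\xi(t))\,\xi'(t)-\frac1{115-t}.$$

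The bound is convex in $a$, whereas $T$ is concave. It suffices to compare them at the endpoints of three intervals.

| Interval | $t$ | $S(t)\approx$ | $\mu_t\approx$ | Bound at the endpoints is below | $T$ at the endpoints |
|---|---|---|---|---|---|
| $[3,12]$ | 7 | 12.75 | .1094 | 8.3, 22.1 | 10.12, 24 |
| $[12,17.5]$ | 15 | 25.11 | .0573 | 21.2, 29.1 | 24, 29.5 |
| $[17.5,25]$ | 20 | 30.38 | .0186 | 29.1, 33.4 | 29.5, 37 |

In each row $\mu_t>0$, so $\Phi'(\xi(t))>0$. Hence $S<T$ on $[3,25]$, a contradiction.

*The range $a<3$.* By Lemma 1, the point lies in $\mathcal P$. If $a\le0.4$, then $m\le m_\infty(0.4)<0.0555$, and the point lies in $\mathcal Q$.

Suppose that $0.4<a<3$. At $a=0.4$ we have $\rho\approx0.4302>3/7$, so $\bar n>0.3$. On $[0.4,3]$ we therefore have $0.3<\bar n<0.34$. Except at the corner of $\rho$,

$$\frac{d\bar n}{da}\ge\tfrac12\bar n(1-\bar n)\,\xi'\ge0.105\,\xi',\qquad \frac{dm_\infty}{da}\le0.07\,\xi' .$$

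Together with (F2), this yields

$$n\ge\bar n\ge0.3+\max\{0.011(a-0.4),\ 1.5(m-0.0555)\}.$$

Every node of Table I satisfies $n_j\le0.3+0.011(v_j-0.4)$ and $n_j\le0.3+1.5(m_j-0.0555)$. Since also $a<3$ and $m<0.075$, it follows that $a\le V(n)$ and $m\le M(n)$. ∎

### Proof of Lemma 4

On $\mathcal P$ we have $\dot v\le F(v,m,n)$, where

$$F(v,m,n)=120m^3(0.98-0.95n)(115-v)-36n^4(v+12)-0.3(v-10.62).$$

The function $F$ increases in $m$ and decreases in $n$.

For $0\le v\le3$, bound $\alpha_n$ below by its tangent at $0$ and $\beta_n$ above by its chord. Convexity also gives $k_n\le0.19$ there. For $n\ge0.3$ we obtain

$$f_n(v,n)\ge\ell(v,n):=0.00323+0.00282\,v-0.19\,(n-0.3).$$

The last three rows of Table I satisfy

$$F(v_j,m_j,n_j)\le F_j,\qquad f_m(v_j,m_j)\le g_j,\qquad \ell(v_j,n_j)\ge\ell_j .$$

*Bounds between nodes.* Parametrize the segment from node $j$ to node $j+1$ by $[0,1]$, with increments $\Delta v,\Delta m,\Delta n$. On every segment,

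$$\frac{\Delta m}{m}>0.027>\frac{0.95\,\Delta n}{0.98-0.95n}+\frac{\Delta v}{115-v}.$$

Call the outer quantities $c_1$ and $c_2$. The second derivative of the sodium term of $F$, divided by that term, is at least $6c_1(c_1-c_2)>0$. The second derivative of $i_K$ is

$$432n^2(v+12)\,\Delta n^2+288n^3\,\Delta n\,\Delta v<0.07 .$$

By (F3), $F\le\max(F_j,F_{j+1})+0.01$ on the segment.

The second derivative of $f_m$ is at least

$$-\frac{m\beta_m}{324}\,\Delta v^2-2k_m'\,\Delta v\,\Delta m .$$

This is positive, because $m\beta_m\le0.3$, $k_m'<-0.13$ and $\Delta m\ge0.004\,\Delta v$. Hence $f_m\le\max(g_j,g_{j+1})$ on the segment.

For $j=0,\dots,6$, the entries of Table I satisfy

$$\max\Big\{\frac{\Delta n}{\Delta v}\big(\max(F_j,F_{j+1})+0.01\big),\ \frac{\Delta n}{\Delta m}\max(g_j,g_{j+1})\Big\}<\min(\ell_j,\ell_{j+1}).$$

Consequently, at every point $(V(n),M(n),n)$ of these segments,

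$$F-V'f_n<0,\qquad f_m-M'f_n<0.\tag{9}$$

For $n\ge n_7$, the same inequalities hold with zero slopes, since $F_7<0$ and $g_7<0$. At a node, (9) thus holds for each adjacent slope.

*The two faces.* Consider a point of $\mathcal Q$ with $v=V(n)$. Since $m\le M(n)$, monotonicity of $F$ and (9) show that $v-V(n)$ has a negative right time derivative.

Consider next a point with $m=M(n)$, so that $v\le V(n)$. For voltages in $[-12,3]$,

$$\partial_vf_m\ge m\beta_m/18>0.01,\qquad 0<\partial_vf_n\le0.005,\qquad 0\le M'<1.2 .$$

Hence $f_m-M'f_n$ increases with $v$. It is negative at $v=V(n)$ by (9), so $m-M(n)$ has a negative right time derivative.

Since $\mathcal P$ is forward invariant, no solution can leave $\mathcal Q$. ∎

### Proof of Lemma 5

Suppose that $K\subset\mathcal Q$. Applying (E) at the maximum of $n$ gives $n\le n_\infty(3)<0.365$ on $K$. Applying it at the minimum of $v$ gives $v+12\ge6.777/(0.3+36\cdot0.365^4)>7$. Hence $K$ lies in

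$$\mathcal Q_0=\{z\in\mathcal Q:\ v\ge-5,\ n\le0.365\}.$$

By (3), $\mathcal Q_0$ is a neighborhood of $z^*$. We construct a strict Lyapunov function on it.

*Error equations.* Let tildes denote deviations from $z^*$. System (1) is exactly

$$
\begin{aligned}
\dot{\tilde v}&=-G\tilde v+A\tilde m+D\tilde h-E\tilde n, &\dot{\tilde m}&=b_m\tilde v-k_m\tilde m,\\
\dot{\tilde h}&=-b_h\tilde v-k_h\tilde h, &\dot{\tilde n}&=b_n\tilde v-k_n\tilde n,
\end{aligned}
$$

where

$$
\begin{aligned}
G&=0.3+36n^4+120m^3h, & A(m)&=120(115-v^*)h^*(m^2+mm^*+m^{*2}),\\
D&=120(115-v^*)m^3, & E(n)&=36(12+v^*)(n+n^*)(n^2+n^{*2}).
\end{aligned}
$$

Here $b_x=(1-x^*)\,|[\alpha_x]|+x^*\,|[\beta_x]|$, and $[\cdot]$ denotes the secant slope between $v^*$ and $v$.

All six rates are convex on $[-5,3]$. Each secant slope therefore lies between its values at $v=-5$ and $v=3$. With (3), this gives

$$b_m\in[0.0233,0.0296],\qquad b_h\in[0.0034,0.0048],\qquad b_n\in[0.00254,0.00299].$$

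On the same interval, $k_n$ is increasing and lies in $[0.176,0.19]$. The tangent to $k_h$ at $0$ gives $k_h\ge0.112$. By (F2), $b_m/k_m=[m_\infty]\le0.00733$. Finally, on $\mathcal Q_0$,

$$G\le0.975,\qquad 0\le D\le5.83,\qquad \chi(n):=\frac{E(n)}{20}-0.366\in[2.17,3.1].$$

*The Lyapunov function.* Put $y=20\tilde n$, $p=\tilde v-y$ and $q=\tilde v-2y$. Thus $\tilde v=p+y$ and $q=p-y$. Define

$$W=\frac{q^2}{2}+38\int_{m^*}^{m}A(\zeta)(\zeta-m^*)\,d\zeta+500\,\tilde h^2+7200\int_{n^*}^{n}\chi(\zeta)(\zeta-n^*)\,d\zeta .$$

On $\mathcal Q_0$, $W$ lies between two positive multiples of $\|z-z^*\|^2$. Its derivative is $\dot W=R_n+R_m+R_h$, where

$$
\begin{aligned}
R_n&=-(G+40b_n)(p^2-y^2)-(\chi+0.366-2k_n)\,y(p-y)+\chi y\,\big(360b_n(p+y)-18k_ny\big),\\
R_m&=A\,\big[\tilde m\,(q+38b_m\tilde v)-38k_m\tilde m^2\big],\\
R_h&=\tilde h\,(Dq-1000b_h\tilde v)-1000k_h\tilde h^2 .
\end{aligned}
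$$

Since $|0.366-2k_n|\le0.014$ and $360b_n\in[0.914,1.077]$,

$$R_n\le-(G+0.1016)\,p^2+(0.086\chi+0.014)\,|py|+(1.109-1.09\chi)\,y^2.\tag{10}$$

For $R_m$, put $\theta=38b_m\in[0.885,1.125]$ and complete the square in $\tilde m$. With $\Gamma(m)=60.7\,(m^2+0.053m+0.00281)$, we find

$$R_m\le A\,\frac{b_m}{k_m}\,\frac{\big((1+\theta)p+(\theta-1)y\big)^2}{4\theta}\le\Gamma(m)\,p^2+0.093\,|py|+0.003\,y^2.\tag{11}$$

Here we used $A\le8233(m^2+0.053m+0.00281)$, $Ab_m/k_m<0.75$ and $(1+\theta)^2/(4\theta)<1.004$.

For $R_h$, put $B=1000b_h\in[3.4,4.8]$ and complete the square in $\tilde h$:

$$R_h\le\frac{\big((D-B)p-(D+B)y\big)^2}{448}\le\frac{(D-B)^2}{448}\,p^2+0.103\,|py|+0.253\,y^2.\tag{12}$$

*The coefficient of $p^2$.* We claim that on $\mathcal Q_0$,

$$\Gamma(m)-G+\frac{(D-B)^2}{448}\le0.056.\tag{13}$$

If $m\le0.0555$, the left side is at most $0.537-0.591+0.052<0$.

If $m\ge0.0555$, then $D\ge2.35$, and the last term is below $0.014$. Also

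$$\Gamma(m)-G\le\Gamma(M(n))-0.3-36n^4 .$$

At the eight nodes, the right side is below

$$-0.055,\ \ -0.044,\ \ -0.027,\ \ -0.008,\ \ 0.011,\ \ 0.028,\ \ 0.0412,\ \ 0.037 .$$

Since $\Gamma$ is convex, (F3) allows an increase of at most $432n_7^2\,\Delta n^2/8<0.0003$ between nodes. Beyond $n_7$ the expression decreases. Hence $\Gamma(m)-G\le0.042$, and (13) follows.

*Conclusion.* Adding (10)–(12) and using (13) gives

$$\dot W\le-0.045\,p^2+(0.086\chi+0.21)\,|py|-(1.09\chi-1.37)\,y^2 .$$

The discriminant

$$(0.086\chi+0.21)^2-0.18\,(1.09\chi-1.37)$$

is convex in $\chi$. It is below $-0.02$ at $\chi=2.17$ and below $-0.13$ at $\chi=3.1$. The bound is therefore uniformly negative definite in $(p,y)$.

The squares discarded in (11) and (12) have the form $-c(\tilde m-L_1)^2$ and $-c'(\tilde h-L_2)^2$. Here $c,c'$ are bounded away from zero, and $L_1,L_2$ are linear in $(p,y)$ with bounded coefficients. Restoring them gives $\dot W\le-c_0W$ on $\mathcal Q_0$ for some $c_0>0$.

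This proves local exponential stability. At a maximum of $W$ over $K$, (E) gives $\dot W=0$, and hence $W=0$. Thus $K=\{z^*\}$. ∎

### Proof of Theorem 1

Every solution is bounded, so its $\omega$-limit set $K$ is nonempty, compact and invariant. By Lemma 3, $K$ contains a point of $\mathcal Q$. By Lemma 4, the $\omega$-limit set of that point lies in $K\cap\mathcal Q$. By Lemma 5, it equals $\{z^*\}$.

Thus $z^*\in K$, and the original solution enters every neighborhood of $z^*$. Local exponential stability then forces it to converge to $z^*$.

An asymptotically stable equilibrium attracts compact subsets of its basin uniformly. A compact invariant set coincides with its own image at every time, so if it is nonempty it equals $\{z^*\}$. ∎

### Proof of Theorem 2

We use the following result [5, Theorems 1 and 2]. Suppose that the neuron with synapse (4), without input events, has a locally exponentially stable equilibrium that attracts all of $\mathcal Z$. Then it is IES on $\mathcal Z$ with some constants $k>1$ and $\lambda>0$. It remains IES under every train satisfying (5) with $\tau_a>(\ln k)/\lambda$.

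It remains to check the hypothesis. Without input events, $s(t)\to0$. Every $\omega$-limit set therefore has the form $\{0\}\times K$, with $K$ compact and invariant for (1). By Theorem 1, $K=\{z^*\}$.

The Jacobian at $(0,z^*)$ is block triangular, with diagonal blocks $-a_s$ and $\mathrm Df(z^*)$. The second block is Hurwitz because $z^*$ is locally exponentially stable. The hypothesis holds, and we take $\tau^*=(\ln k)/\lambda$. ∎

### Proof of Theorem 3

Let $\varphi_t$ be the flow of (1). By Theorem 1, all solutions from $\mathcal B'$ enter any given neighborhood of $z^*$ within a common time and remain there. Since $\mathrm Df(z^*)$ is Hurwitz, the variational equation decays exponentially in a small enough neighborhood. Hence there is $t_*>0$ with $\|\mathrm D\varphi_{t_*}\|\le1/4$ on $\mathcal B'$.

On any time interval of length $t_*$, Grönwall's inequality shows that perturbed and unperturbed solutions with the same initial state differ by at most $C_1\varepsilon$. Applied to the variational equations, it shows that the derivatives of the two solution maps differ by at most $C_2\varepsilon$. In the block maximum norm, $C_1$ and $C_2$ do not depend on $J$.

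Choose $\varepsilon\le1$ with $C_2\varepsilon\le1/4$. Since $(\mathcal B')^J$ is convex and forward invariant, distances are at least halved over every interval of length $t_*$. Their growth within such an interval is uniformly bounded. This proves IES. ∎

### Proofs of Corollaries 1 and 2

For Corollary 1, let $\eta<|t-t_e|\le\delta$. Then $|v_1(t)-v_{\rm th}|>\gamma\eta\ge|v_1(t)-v_2(t)|$. Thus $v_2(t)-v_{\rm th}$ has the sign of $t-t_e$, and the claim follows by continuity.

For Corollary 2, a nonnegative current only increases $\frac d{dt}i_K$ and leaves the gate equations unchanged. The solution stays in $\mathcal B$, and the three implications in the proof of Lemma 1 remain valid. It therefore stays in $\mathcal P$. At time $t_1$ it lies in $\mathcal Q$, and Lemma 4 applies. ∎
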